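# Shot noise, hidden reversibility and exact firing time distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The firing time of a diffusion neuron can be computed by spectral theory, because one-dimensional diffusions are reversible. Nonnegative shot noise is irreversible and jumps over the threshold. We show that the spectral description nevertheless survives when the input has a completely monotone Lévy density and a finite logarithmic moment. This covers exponential amplitudes and the OU-Gamma and OU-Inverse Gaussian processes.

For every positive threshold and every reset between rest and threshold, the survival function of the firing time is an absolutely convergent series of real exponentials. The decay rates are the orders at which the fractional derivative of the stationary density vanishes at the threshold. They are simple and more than one leak rate apart. The proof rests on a duality with a reversible random walk on a tree, driven by a Pólya urn.

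Complete monotonicity also marks the limit of exact diffusion modelling. Among driftless subordinator inputs with a finite logarithmic moment, it holds if and only if, for every threshold, the firing time from equilibrium is distributed as a hitting time of a stationary one-dimensional generalised diffusion. The series and the properties of the rates extend to completely monotone inputs of unbounded variation without negative jumps, including those with a Gaussian component.

## 1 Introduction

Shot noise describes a quantity that receives random impulses and relaxes between them. In Stein's neuronal model [23], the quantity is the membrane voltage and the impulses are postsynaptic potentials. With excitatory input only, the voltage solves

$$dX(t)=-\alpha X(t)\,dt+dL(t),\qquad X(0)=x, \tag{1}$$

where $\alpha>0$ is the leak rate and $L$ is a compound Poisson process or, more generally, a subordinator. The neuron fires at time

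$$T=\inf\{t\ge0:X(t)>\theta\}$$

and is then reset to $x$. The law of $T$ therefore determines the whole spike train.

It is customary to replace $L$ by a Brownian motion with drift, which gives the Gaussian Ornstein–Uhlenbeck (OU) process. Its killed generator is self-adjoint. As a consequence, the law of $T$ is a series of real exponentials, whose rates are zeros of a parabolic cylinder function [1, 11, 18].

Tamborrino and Lansky [24] showed that this replacement is not a weak limit of nonnegative shot noise. The limits are instead Lévy-driven OU processes, such as the OU-Gamma and OU-Inverse Gaussian (OU-IG) processes. They proposed these as neuronal models and left their firing statistics for later study.

The difficulty is the overshoot. Without upward jumps, the Laplace transform of $T$ is explicit [6]. With upward jumps, closed forms are mainly transforms and moments for exponential amplitudes [4, 5, 19, 25] or finite combinations of exponentials [7]. The recent formula for the mean under renewal input [26] also assumes exponential amplitudes.

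Several results on related processes come closer to our question.

- Loeffen and Patie [16] expressed an exit problem for the explosive OU risk process through fractional integrals of a self-decomposable law. The same functions appear below. They also expanded the absolute ruin probability in exponentials, for sufficiently large times and under a moment condition that excludes completely monotone densities.
- Without leak, Keilson [9] used reversibility to obtain exponential spectra for queues with completely monotone service times. Kwaśnicki [15] obtained spectral integrals for killed Lévy processes with completely monotone jumps. His starting point is the Wiener–Hopf factorisation, which relies on spatial homogeneity.
- Patie, Savov and Zhao [17] transferred Krein's spectral theory to non-self-adjoint semigroups that are intertwined with a diffusion, and applied it to self-similar and generalised Laguerre semigroups.

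To our knowledge, no spectral expansion of $T$ was available for the OU-Gamma or OU-IG process, and it was not known whether their decay rates are real.

The aim of this paper is to compute the law of $T$ for inputs with a completely monotone Lévy density, and to decide when a diffusion can reproduce it exactly. A finite logarithmic moment is assumed throughout. First, we locate the decay rates and prove the expansion for every reset in $[0,\theta]$ (Theorems 1 and 2). Then we exhibit the reversible process responsible for it (Theorem 3). Next, we show that the firing time from equilibrium is that of a stationary generalised diffusion, for all thresholds, exactly when the Lévy density is completely monotone (Theorem 4). Finally, we allow unbounded variation, so that the Gaussian OU process becomes one member of the class (Theorem 5).

## 2 Shot noise with completely monotone jumps

We measure time in units of $1/\alpha$, so that $\alpha=1$. For general $\alpha$, divide the Lévy measure by $\alpha$ and multiply all decay rates by $\alpha$.

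Unless stated otherwise, $L$ is a driftless subordinator whose Lévy measure $\nu\ne0$ satisfies

$$\int_0^\infty\log(1+y)\,\nu(dy)<\infty. \tag{2}$$

Write $\bar\nu(y)=\nu((y,\infty))$ and $\mathbb E[e^{-uL(t)}]=e^{-t\varphi(u)}$. The process (1) has a stationary law with a density $p$ [20, Theorems 17.5 and 27.13]. A random variable $Y$ with this law satisfies

$$\mathbb E[e^{-uY}]=e^{-\Phi(u)},\qquad \Phi(u)=\int_0^u\frac{\varphi(v)}{v}\,dv.$$

Since $\Phi(u)=o(u)$ as $u\to\infty$, we have $\mathbb P(Y<\theta)>0$ for every $\theta>0$. We write $\mathbb P_x$ when $X(0)=x$, and $\mathbb P_{\rm eq}$ when $X(0)$ has density $p$.

The measure $\nu$ has a completely monotone density exactly when

$$\bar\nu(y)=\int_{(0,\infty)}e^{-\beta y}\,U(d\beta),\qquad y>0, \tag{CM}$$

for some positive measure $U$. Thus exponential amplitudes with mean $1/\beta$ arrive at rate $U(d\beta)$. The total rate $\Lambda=U((0,\infty))$ may be infinite. Under (CM),

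$$\varphi(u)=\int\frac{u}{u+\beta}\,U(d\beta),\qquad \Phi(u)=\int\log\Big(1+\frac u\beta\Big)U(d\beta).$$

The stationary laws are therefore exactly the nondegenerate generalised gamma convolutions with left endpoint $0$ [3].

The central object is the fractional integral of the stationary density,

$$F_q(\theta)=\frac{\mathbb E[(\theta-Y)_+^{\,q-1}]}{\Gamma(q)}=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{\theta u-\Phi(u)}u^{-q}\,du,\qquad \operatorname{Re}q>1. \tag{3}$$

We also set $F_1(\theta)=\mathbb P(Y\le\theta)$. Under (CM), $q\mapsto F_q(\theta)$ extends to an entire function (Lemma 1). Then $F_0=p$, and $F_{-\lambda}$ is the fractional derivative of $p$ of order $\lambda$.

## 3 Exact distribution of the firing time

**Theorem 1.** *Assume (2) and (CM), and let $\theta>0$. The entire function $q\mapsto F_q(\theta)$ has infinitely many zeros, all of them real, negative and simple. Denote them by $-\lambda_0>-\lambda_1>\cdots$. Then*

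$$\lambda_{k+1}-\lambda_k>1,\qquad k\ge0.$$

*Moreover,*

$$\frac{F_{q+1}(\theta)}{F_q(\theta)}=\sum_{k\ge0}\frac{\rho_k}{q+\lambda_k},\qquad \rho_k=\frac{F_{1-\lambda_k}(\theta)}{\partial_qF_q(\theta)\big|_{q=-\lambda_k}}>0. \tag{4}$$

*Proof.* See Section 6.4.

Let $v_k$ be the unique locally bounded solution of the Volterra equation

$$(\theta-a)\,v_k(a)=1+\int_0^a\big(\bar\nu(a-y)-1-\lambda_k\big)v_k(y)\,dy,\qquad 0\le a<\theta. \tag{5}$$

**Theorem 2.** *Under the assumptions of Theorem 1, each $v_k$ extends continuously to $[0,\theta]$. For all $x\in[0,\theta]$ and $t\ge0$,*

$$\mathbb P_x(T>t)=\sum_{k\ge0}c_k(x)\,e^{-\lambda_kt},\qquad c_k(x)=\rho_k\,v_k(\theta-x). \tag{6}$$

*The series converges absolutely and uniformly in $(x,t)$, because*

$$\sum_{k\ge0}\rho_k=\theta,\qquad \sum_{k\ge0}\frac{c_k(x)^2}{\rho_k}\le K:=3\int_0^\infty e^{-\theta u+6\varphi(u)}\,du<\infty. \tag{7}$$

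*Proof.* See Section 6.4.

### 3.1 Properties of the expansion

For $t>0$, the interspike interval density is $\sum_k\lambda_kc_k(x)e^{-\lambda_kt}$. The moments are $\mathbb E_x[T^n]=n!\sum_kc_k(x)\lambda_k^{-n}$. The gap between the rates and the Cauchy–Schwarz inequality give the truncation bound

$$\Big|\mathbb P_x(T>t)-\sum_{k<n}c_k(x)e^{-\lambda_kt}\Big|\le\sqrt{\theta K}\,e^{-(\lambda_0+n)t}.$$

By the Markov property and uniqueness of the coefficients in (6),

$$\mathbb E_x[c_k(X(t));\,t<T]=e^{-\lambda_kt}c_k(x).$$

Hence (6) is an expansion in eigenfunctions of the killed process.

**Remark 1.** The constant $1$ in the gap cannot be increased. If $U$ is replaced by $\varepsilon U$ and $\varepsilon\to0$, the contour integral in the proof of Lemma 1 converges locally uniformly in $q$ to $\theta^{q-1}/\Gamma(q)$. Thus $\lambda_k\to k$.

**Remark 2.** Theorem 1 is also a statement about generalised gamma convolutions. The bell-shape theorem of Kwaśnicki [14] controls the sign changes in $\theta$ of their derivatives of integer order. Theorem 1 fixes $\theta$ and locates all zeros in the complex order.

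### 3.2 Examples

| Input | Lévy density | $U(d\beta)$ |
|---|---|---|
| Exponential amplitudes | $\Lambda be^{-by}$ | $\Lambda\delta_b$ |
| Gamma amplitudes, shape $\kappa<1$ | $\Lambda b^\kappa y^{\kappa-1}e^{-by}/\Gamma(\kappa)$ | $\frac{\Lambda b^\kappa\sin(\pi\kappa)}{\pi\beta(\beta-b)^{\kappa}}\mathbf 1_{\beta>b}\,d\beta$ |
| Gamma process | $Cy^{-1}e^{-by}$ | $\frac C\beta\mathbf 1_{\beta>b}\,d\beta$ |
| Inverse Gaussian process | $Cy^{-3/2}e^{-by}$ | $\frac{2C\sqrt{\beta-b}}{\sqrt\pi\,\beta}\mathbf 1_{\beta>b}\,d\beta$ |

**Table 1.** Inputs satisfying (2) and (CM).

The last two rows give the OU-Gamma and OU-IG processes. The second row contains the high-rate shot noises used in [24] to approach the OU-Gamma process. In the first row,

$$F_q(\theta)=\frac{b^\Lambda\theta^{\Lambda+q-1}}{\Gamma(\Lambda+q)}\,{}_1F_1(\Lambda;\Lambda+q;-b\theta).$$

The OU-Poisson and OU-Beta processes of [24] have bounded jumps and do not satisfy (CM).

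## 4 Hidden reversibility of the shot noise

### 4.1 A reversible walk on a tree

Assume (CM) with $\Lambda<\infty$. Let $\mathcal W$ be the set of finite words $w=(\beta_1,\dots,\beta_n)$ with positive letters. It is a tree rooted at the empty word $\varnothing$. Write $|w|=n$, let $w^-$ be $w$ without its last letter, and put

$$U_w=U+\delta_{\beta_1}+\dots+\delta_{\beta_n}.$$

Let $\xi$ be the Markov chain on $\mathcal W$ with transitions

$$w\to w\beta\ \text{ at rate }U_w(d\beta),\qquad w\to w^-\ \text{ at rate }\theta\beta_n.$$

It satisfies detailed balance with respect to the $\sigma$-finite measure

$$\pi(\{\varnothing\})=1,\qquad \pi(dw)=\prod_{j=1}^n\frac{U_{(\beta_1,\dots,\beta_{j-1})}(d\beta_j)}{\theta\beta_j}\quad\text{on }\{|w|=n\}. \tag{8}$$

Let $Z_w$ be a sum of independent exponential variables with rates $\beta_1,\dots,\beta_n$, with $Z_\varnothing=0$. Set $H(a,w)=\mathbb P(Z_w\le a)$.

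**Theorem 3.** *Assume (2) and (CM) with $\Lambda<\infty$, and let $\theta>0$.*

*(a) For $x\in[0,\theta]$ and $t\ge0$,*

$$\mathbb P_x(T>t)=\mathbb E_\varnothing[H(\theta-x,\xi_t)].$$

*(b) There is a reversible nearest-neighbour walk on $\mathcal W$, absorbed at $\varnothing$ and depending only on $U$ and $\theta$, with the following property. For each $x\in[0,\theta)$, its absorption time under a suitable initial law is distributed as $T$ under $\mathbb P_x$.*

*Proof.* See Section 6.2.

For $U=\Lambda\delta_b$, the walk in (b) is a birth–death chain. In state $n$ its birth rate is $b\theta$ and its death rate is $\Lambda+n-1$. It starts from one plus a Poisson variable with mean $b(\theta-x)$.

The construction combines three known ideas. The first is the duality between absorbed and reflected processes [22]. The second is the reversibility of last-in-first-out queues [9, 10]: $\xi$ is such a queue, with workload $Z_w$. The third is the Blackwell–MacQueen urn [2], whose directing Dirichlet process is closely tied to generalised gamma convolutions [8].

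What joins them is the observation that the leak acts on the queue by duplicating each customer at unit rate. Each copy can be placed at the end of the word. The chain then still moves on a tree, and so remains reversible.

### 4.2 Conditions for an exact diffusion description

A *generalised diffusion* is a Brownian motion time-changed by a speed measure. Up to a change of scale, this class contains the regular one-dimensional diffusions and the birth–death chains.

**Theorem 4.** *Let $L$ be any nonzero driftless subordinator satisfying (2). The following are equivalent.*

1. *Condition (CM) holds.*
2. *For every $\theta>0$, the function $t\mapsto\mathbb P_{\rm eq}(T>t)$ is completely monotone.*
3. *For every $\theta>0$, there is a stationary generalised diffusion whose entrance time into some closed set is distributed as $T$ under $\mathbb P_{\rm eq}$.*
4. *The property in 2 or in 3 holds for an unbounded set of thresholds.*

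*In this case,*

$$\mathbb P_{\rm eq}(T>t)=p(\theta)\sum_{k\ge0}\frac{\rho_k}{\lambda_k}\,e^{-\lambda_kt}.$$

*Proof.* See Section 6.5.

Thus the equilibrium firing times of the OU-Gamma and OU-IG neurons have an exact generalised diffusion model, which depends on $\theta$. For the OU-Poisson and OU-Beta neurons, no stationary diffusion reproduces them once $\theta$ is large.

### 4.3 Results for inputs of unbounded variation

Now let $L$ be a Lévy process without negative jumps, with

$$\varphi(u)=\mu u-\frac{\sigma^2u^2}{2}+\int\Big(\frac u{u+\beta}-\frac u\beta\mathbf 1_{\beta>1}\Big)U(d\beta), \tag{9}$$

where $\mu\in\mathbb R$, $\sigma\ge0$ and

$$\int_{(0,1]}\log(1+1/\beta)\,U(d\beta)+\int_{(1,\infty)}\beta^{-2}\,U(d\beta)<\infty.$$

Define $\Phi$, $Y$ and $F_q$ as in Section 2.

**Theorem 5.** *Assume (9), with $\sigma>0$ or $\int_{(1,\infty)}\beta^{-1}U(d\beta)=\infty$. Then the conclusions of Theorem 1 hold for every $\theta\in\mathbb R$. For every $x<\theta$, there are real numbers $c_k(x)$ such that*

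$$\mathbb P_x(T>t)=\sum_{k\ge0}c_k(x)e^{-\lambda_kt},\qquad t>0.$$

*The series converges absolutely, and*

$$\sum_{k\ge0}\frac{c_k(x)^2}{\rho_k}\le\int_0^\infty e^{(\theta-2x)u+\varphi(u)}\,du<\infty.$$

*Proof.* See Section 6.6.

This includes jump-diffusion neurons with completely monotone excitation, and spectrally positive stable inputs of index in $[1,2)$. For $U=0$, $\mu=0$ and $\sigma^2=2$, we have $F_q(\theta)=(2\pi)^{-1/2}e^{-\theta^2/4}D_{-q}(-\theta)$, and the rates are the parabolic cylinder zeros of [1, 18].

## 5 Discussion

The absence of a diffusion limit established in [24] concerns the voltage trajectories. For completely monotone inputs, the firing time nevertheless keeps the main spectral features of a diffusion model. Its decay rates are real and simple, its expansion converges at all positive times, and its law from equilibrium is a mixture of exponentials with an atom at zero. For the OU-Gamma and OU-IG processes, formulas (3)–(6) take the place of the Gaussian formulas and involve no approximation.

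The results have three limitations. First, inhibitory jumps are not covered. Second, Theorem 4 shows that (CM) is necessary for a diffusion description at equilibrium, but not that it is necessary for the rates to be real. Third, for a fixed reset, the exact model of Theorem 3 requires a finite input rate and lives on a tree. The tree is a half-line for exponential amplitudes. We do not know whether it can always be replaced by a half-line.

## 6 Proofs

### 6.1 Two auxiliary results

**Lemma 1.** *Let $I=(0,\infty)$ under the assumptions of Theorem 1, and $I=\mathbb R$ under those of Theorem 5. Then $F_q(\theta)$ extends to a jointly analytic function on $\mathbb C\times I$, and $\partial_\theta F_q=F_{q-1}$. For no real $q$ does $F_q$ vanish identically on $I$. For $q>1$, it is strictly positive on $I$.*

*Proof.* The subordinator case is (9) with $\sigma=0$ and $\mu=\int_{(1,\infty)}\beta^{-1}U(d\beta)$. For $R\ge1$, put $\mu_R=\mu-\int_{(1,R]}\beta^{-1}U(d\beta)$. On $\mathbb C\setminus(-\infty,0]$,

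$$\theta u-\Phi(u)=(\theta-\mu_R)u+\frac{\sigma^2u^2}4-\int_{(0,R]}\log\Big(1+\frac u\beta\Big)dU+\int_{(R,\infty)}\Big[\frac u\beta-\log\Big(1+\frac u\beta\Big)\Big]dU.$$

Let $\pi/2\le|\arg u|\le2\pi/3$ and $|u|\ge2R$. Then $|1+u/\beta|\ge1$ for $\beta\le R$. Also, if $z=-s+iy$ with $|y|\ge s\ge0$, then

$$|1+z|^2\ge1-2s+2s^2\ge e^{-2s},$$

so $\operatorname{Re}(z-\log(1+z))\le0$. Hence

$$|e^{\theta u-\Phi(u)}|\le\exp\big((\theta-\mu_R)\operatorname{Re}u-\sigma^2|u|^2/8\big).$$

If $\sigma=0$, choose $R$ with $\mu_R<\theta$, which is possible for every $\theta\in I$.

The function $e^{\theta u-\Phi(u)}$ is also bounded on $0\le\operatorname{Re}u\le1$. For $\operatorname{Re}q>1$, we may therefore deform the line in (3) to a contour that passes to the right of $0$ and ends along the rays $\arg u=\pm2\pi/3$. On this contour the integrand decays exponentially, locally uniformly in $q\in\mathbb C$ and in complex $\theta$ near the given value. This proves analyticity and the formula for $\partial_\theta F_q$.

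Suppose that $F_q\equiv0$ on $I$, and take an integer $n\ge1$ with $q+n>1$. Then $F_{q+n}$ is a polynomial on $I$, and it is nonzero by (3). If $I=\mathbb R$, this contradicts $F_{q+n}(-\infty)=0$. If $I=(0,\infty)$, its Laplace transform $u^{-q-n}e^{-\Phi(u)}$ is a polynomial in $1/u$. Since $e^{-\Phi(0)}=1$, the function $e^{-\Phi}$ must then be a polynomial in $u$. This is impossible, because it is bounded and nonconstant on $(0,\infty)$.

Finally, for $q>1$ the function $F_q$ is nonnegative, nondecreasing, analytic and not identically zero. It is therefore positive on $I$. ∎

For $q>1$, define

$$s_q(a)=\int_0^\infty e^{-qt}\,\mathbb P_{\theta-a}(T>t)\,dt,\qquad M(q)=\frac{F_{q+1}(\theta)}{F_q(\theta)}.$$

We shall use the following approximation. If $\nu_j\uparrow\nu$, thinning the jumps of $L$ couples the corresponding processes so that $X^j\uparrow X$ locally uniformly. The events $\{\sup_{[0,t]}X^j\le\theta\}$ then decrease to $\{\sup_{[0,t]}X\le\theta\}$. This last event lies between $\{T>t\}$ and $\{T\ge t\}$. Together with dominated convergence in (3), this gives

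$$s_q^j(a)\to s_q(a),\qquad M_j(q)\to M(q). \tag{10}$$

For finite $\nu$, the process $\theta-X$ killed at $T$ has generator

$$\mathcal Af(a)=(\theta-a)f'(a)+\int\big(f(a-y)-f(a)\big)\nu(dy),\qquad 0\le a\le\theta,$$

where $f$ is set to zero on $(-\infty,0)$.

The next lemma does not need (CM). Its first identity is a counterpart of [16, Theorem 2.4].

**Lemma 2.** *For every nonzero driftless subordinator satisfying (2), every $\theta>0$ and every $q>1$, we have $\theta s_q(0)=M(q)$ and*

$$(\theta-a)s_q(a)=M(q)-a+\int_0^a\big(\bar\nu(a-y)+q-1\big)s_q(y)\,dy,\qquad0\le a<\theta. \tag{11}$$

*The function $F_1$ has a positive left derivative $p(\theta)$, and*

$$\mathbb P_{\rm eq}(T>t)=\theta p(\theta)\int_t^\infty\mathbb P_\theta(T>r)\,dr. \tag{12}$$

*Proof.* First let $\nu$ have finite mass $\Lambda$. Conditioning on the first jump gives, for $0<x\le\theta$,

$$s_q(\theta-x)=x^{-q-\Lambda}\int_0^xz^{q+\Lambda-1}\Big(1+\int s_q(\theta-z-y)\,\nu(dy)\Big)dz.$$

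Hence $s_q$ is locally absolutely continuous on $[0,\theta)$, and $\mathcal As_q=qs_q-1$ almost everywhere. Integrating over $[0,a]$ gives (11) with $m:=\theta s_q(0)$ in place of $M(q)$. By (10), this equation holds for general $\nu$.

Convolve it with $p$, and set $g=p*s_q$ and $g_1(b)=\int_0^bg$. The function $g$ is continuous. Differentiating $e^{-\Phi}$ shows that $yp(y)=(\bar\nu*p)(y)$ almost everywhere. The terms containing $\bar\nu$ therefore cancel, leaving

$$(\theta-b)g(b)-(q-1)g_1(b)=mF_1(b)-F_2(b),\qquad0\le b\le\theta. \tag{13}$$

Multiply by $(\theta-b)^{q-2}$ and integrate over $(0,\theta)$. The left side is the derivative of $(\theta-b)^{q-1}g_1(b)$, so it integrates to zero. The right side integrates to $\Gamma(q-1)\big(mF_q(\theta)-F_{q+1}(\theta)\big)$. Thus $m=M(q)$.

The left side of (13) has left derivative $-qg(\theta)$ at $b=\theta$. Hence $F_1$ has a left derivative $p(\theta)$ there, and

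$$qg(\theta)=F_1(\theta)-\theta p(\theta)s_q(0).$$

Since $g(\theta)$ is the Laplace transform of $\mathbb P_{\rm eq}(T>t)$, inversion gives

$$\mathbb P_{\rm eq}(T>t)=F_1(\theta)-\theta p(\theta)\int_0^t\mathbb P_\theta(T>r)\,dr.$$

Almost surely, $L$ increases by more than $e\theta$ in some unit interval, so $T<\infty$. Letting $t\to\infty$ proves $p(\theta)>0$ and (12). ∎

### 6.2 Proof of Theorem 3

Let $\mathcal S$ be the generator of $\xi$, and let $r(w)$ be its total jump rate at $w$. The number of upward steps is dominated by a Yule process with immigration. The number of downward steps exceeds it by at most $|\xi_0|$. So $\xi$ does not explode, and

$$\mathbb E_w\int_0^tr(\xi_s)\,ds<\infty. \tag{14}$$

*(a)* For $w=(\beta_1,\dots,\beta_n)\ne\varnothing$ and $a\ge0$,

$$\begin{aligned}
\theta\,\partial_aH(a,w)&=\theta\beta_n\big(H(a,w^-)-H(a,w)\big),\\
-a\,\partial_aH(a,w)&=\sum_{j=1}^n\big(H(a,w\beta_j)-H(a,w)\big),\\
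\int\big(H(a-y,w)-H(a,w)\big)\nu(dy)&=\int\big(H(a,w\beta)-H(a,w)\big)U(d\beta).
\end{aligned}$$

To check these, put $e_w(u)=\prod_j\beta_j/(u+\beta_j)$, so that $H(\cdot,w)$ has Laplace transform $e_w(u)/u$. Both sides of the first identity have transform $\theta e_w(u)$. Both sides of the second have transform $-e_w(u)\sum_j(u+\beta_j)^{-1}$. The third follows from (CM), and holds for $w=\varnothing$ as well. Adding them gives, for every $w$,

$$\mathcal AH(\cdot,w)(a)=\mathcal SH(a,\cdot)(w). \tag{15}$$

This common value is bounded in modulus by $r(w)$.

Take $X$ and $\xi$ independent, with $\xi_0=\varnothing$, and put

$$D(s,t)=\mathbb E[H(\theta-X(s),\xi_t);\,s<T].$$

By Dynkin's formula, (14) and (15), $D$ is absolutely continuous in each variable for almost every value of the other. Its two partial derivatives are the same locally integrable function. Integrating this function over the triangle $\{s+t\le t_0\}$ in both orders gives

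$$\int_0^{t_0}D(s,0)\,ds=\int_0^{t_0}D(0,t)\,dt.$$

By right continuity, $D(t,0)=D(0,t)$ for all $t$. This is (a).

*(b)* Let $h(\cdot,w)$ be the density of $Z_w$ for $w\ne\varnothing$, and put $h(\cdot,\varnothing)=0$. Let $\tau$ be the hitting time of $\varnothing$ by $\xi$. For $w\ne\varnothing$ we have $H(0,w)=0$, so differentiating (15) in $a$ gives

$$\mathcal Ah=\mathcal Sh+h.$$

The density $h(\cdot,w)$ is bounded by the first letter of $w$, which does not change before $\tau$. The argument for (a) therefore applies and gives, with $a=\theta-x$,

$$\mathbb E_x[h(\theta-X(t),w);\,t<T]=e^t\,\mathbb E_w[h(a,\xi_t);\,t<\tau].$$

By the compensation formula, $T$ has density $f_x(t)=\mathbb E_x[\bar\nu(\theta-X(t));\,t<T]$. Moreover,

$$\bar\nu(a)=\theta\int_{|w|=1}h(a,w)\,\pi(dw).$$

Detailed balance makes the chain killed at $\tau$ symmetric with respect to $\pi$. Combining these facts,

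$$f_x(t)=\int h(a,w)\,\kappa_t(w)\,\pi(dw),\qquad\kappa_t(w)=\theta e^t\,\mathbb P_w(|\xi_t|=1,\ t<\tau). \tag{16}$$

For $w\neq\varnothing$, put $\gamma(w)=\int_0^\infty\kappa_t(w)\,dt>0$. Integrating (16) shows that

$$\eta_x(dw)=h(a,w)\gamma(w)\pi(dw)$$

is a probability measure. Since $h(a,w)>0$ for $a>0$, we have $\gamma<\infty$ $\pi$-almost everywhere. Where $\gamma$ is finite, conditioning on the first jump gives

$$(r(w)-1)\gamma(w)=\theta\mathbf 1_{|w|=1}+\int_{w'\ne\varnothing}\gamma(w')\,J(w,dw'),$$

where $J$ is the jump kernel of $\xi$.

On $\{\gamma<\infty\}$, define a walk with jump kernel $J(w,dw')\gamma(w')/\gamma(w)$ between nonempty words. Let it jump from a one-letter word to $\varnothing$ at rate $\theta/\gamma(w)$. It satisfies detailed balance with respect to $\gamma^2\pi$, and its total jump rate is $r(w)-1$. Expanding in the number of jumps, its transition kernel before absorption is

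$$e^t\,\mathbb P_w(\xi_t\in dw',\ t<\tau)\,\gamma(w')/\gamma(w).$$

Its absorption time thus has density $\kappa_t(w)/\gamma(w)$. This density has mass one, which excludes explosion. Starting from $\eta_x$, the absorption time has density $f_x$, by (16). ∎

For $U=\Lambda\delta_b$, the identity $\eta_x(\mathcal W)=1$ is a power series identity in $a$. It forces $\gamma\pi=1/b$, which gives the birth–death chain described after Theorem 3.

### 6.3 A norm estimate

Formula (8) defines $\pi$ also when $\Lambda=\infty$, and $\pi$ increases with $U$. Put

$$K(a)=\theta^{-1}\int H(a,w)^2\,\pi(dw).$$

**Lemma 3.** *Under (2) and (CM), for $a\ge0$,*

$$K(a)\le\min\Big\{\int_0^\infty e^{(2a-\theta)u+\varphi(u)}du,\ \ 3\int_0^\infty e^{(2a-3\theta)u+6\varphi(u)}du\Big\}.$$

*In particular, $K(a)\le K<\infty$ for $a\le\theta$.*

*Proof.* Let $B_n=\theta^n\int_{|w|=n}H(a,w)^2\pi(dw)$. Since $\theta^{-n-1}=\int_0^\infty e^{-\theta z}z^n\,dz/n!$,

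$$K(a)=\int_0^\infty e^{-\theta z}\sum_{n\ge0}\frac{z^n}{n!}B_n\,dz.$$

For any $u>0$, Markov's inequality gives $H(a,w)\le e^{ua}e_w(u)$. With $\ell(\beta)=\beta/(u+\beta)^2$, it follows that

$$B_n\le e^{2ua}\int\prod_{j=1}^n\ell(\beta_j)\,U_{(\beta_1,\dots,\beta_{j-1})}(d\beta_j)=e^{2ua}\sum_{\varsigma\in S_n}\ \prod_{\text{cycles }c\text{ of }\varsigma}\int\ell^{|c|}\,dU.$$

The equality holds because each new letter either starts a cycle, with weight $U$, or is inserted after the earlier letter that it copies. The exponential formula for permutations now gives

$$\sum_{n\ge0}\frac{z^n}{n!}B_n\le\exp\Big(2ua-\int\log(1-z\ell)\,dU\Big),\qquad z<4u.$$

We may choose $u$ depending on $z$. For $z=u$,

$$-\log(1-u\ell)\le\frac{u\beta}{u^2+u\beta+\beta^2}\le\frac u{u+\beta}.$$

For $z=3u$, we have $3u\ell\le3/4$, so

$$-\log(1-3u\ell)\le6u\ell\le\frac{6u}{u+\beta}.$$

These give the two bounds. Finally, $K<\infty$ because $\varphi(u)=o(u)$. ∎

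### 6.4 Proof of Theorems 1 and 2

*Step 1: finite input rate.* Let $\Lambda<\infty$. By detailed balance, the transition semigroup of $\xi$ is symmetric on $L^2(\pi)$. It has the form $e^{-tG}$ with $G$ self-adjoint and nonnegative. Theorem 3(a) and Lemma 3 give

$$s_q(a)=\big\langle(q+G)^{-1}\mathbf 1_\varnothing,\ H(a,\cdot)\big\rangle_\pi.$$

Let $\rho$ be $\theta$ times the spectral measure of $\mathbf 1_\varnothing$. Since $H(0,\cdot)=\mathbf 1_\varnothing$, Lemma 2 gives

$$M(q)=\int_{[0,\infty)}\frac{\rho(d\lambda)}{q+\lambda}. \tag{17}$$

For real $b_i$ and $q_i>1$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_ib_is_{q_i}(a)\Big)^2\le K(a)\int\Big(\sum_i\frac{b_i}{q_i+\lambda}\Big)^2\rho(d\lambda). \tag{18}$$

*Step 2: infinite input rate.* Apply Step 1 to $U_j=U|_{(0,j]}$, obtaining measures $\rho^{(j)}$. By (10), the measures $\rho^{(j)}(d\lambda)/(2+\lambda)$ have bounded mass. A subsequence converges weakly on the compact space $[0,\infty]$. Thus

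$$M(q)=c+\int\frac{\rho(d\lambda)}{q+\lambda}$$

for some $c\ge0$ and some positive measure $\rho$.

If $c>0$, then $F_{n+2}(\theta)\ge c^nF_2(\theta)$ for all $n$. By (3), this would make $\mathbb E[e^{(\theta-Y)/c}]$ infinite, which is false. So (17) holds.

The integrand in (18), multiplied by $2+\lambda$, is continuous and vanishes at infinity. Since $K_j(a)\le K(a)$, inequality (18) also passes to the limit.

*Step 3: the zeros.* By Lemma 1, $M$ is meromorphic on $\mathbb C$. Hence $\rho$ is carried by a discrete set. By (17), $M$ is holomorphic off $(-\infty,0]$, and $M'<0$ on the real axis away from its poles. Its poles and real zeros are simple and alternate. Moving leftwards, a pole comes first.

Suppose that $F_q(\theta)=0$ with $q\notin(-\infty,0]$. Since $F_{q+1}=M(q)F_q$, all points $q+n$ are zeros, and we may assume $\operatorname{Re}q>1$. But $\theta$ is the essential supremum of $\theta-Y$, so

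$$\frac{\Gamma(q+n)F_{q+n}(\theta)}{n!\,F_{n+1}(\theta)}=\frac{\mathbb E[(\theta-Y)_+^{\,n+q-1}]}{\mathbb E[(\theta-Y)_+^{\,n}]}\longrightarrow\theta^{q-1}\ne0. \tag{19}$$

Hence all zeros lie in $(-\infty,0]$.

Let $N(s)$ count the zeros of $q\mapsto F_q(\theta)$ in $[-s,\infty)$, with multiplicity. The number of poles of $M$ in $[-s,\infty)$, minus the number of its zeros there, equals $N(s)-N(s-1)$. By alternation, this difference is $0$ or $1$. Every interval $[-s,-s+1)$ therefore contains at most one zero of $F$. So the zeros are simple and at least $1$ apart, for every $\theta$.

To exclude a gap of exactly $1$, suppose that $F_{q+1}(\theta_0)=F_q(\theta_0)=0$. The simple zero $q+1$ continues to an analytic curve $z(\theta)$ near $\theta_0$. By implicit differentiation,

$$z'(\theta)=-\frac{F_{z-1}(\theta)}{\partial_zF_z(\theta)}=-\operatorname*{Res}_{\zeta=z(\theta)}\frac1{M(\zeta-1)}\ge0.$$

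The inequality holds because $M'<0$ at every zero of $M$. We have $z'(\theta_0)=0$, so $z'$ has a minimum at $\theta_0$, and $z''(\theta_0)=0$. Differentiating $F_{z(\theta)}(\theta)=0$ twice at $\theta_0$ now gives $F_{q-1}(\theta_0)=0$.

Repeating the argument, every $\theta$-derivative of $F_{q+1}$ vanishes at $\theta_0$. This contradicts Lemma 1. The gaps are therefore strictly larger than $1$.

The point $q=0$ is not a zero. Otherwise the nonnegative function $F_0=p$ would have a minimum at $\theta$, and $F_{-1}(\theta)$ would vanish too.

Since $F_q$ and $F_{q+1}$ have no common zero, the poles of $M$ are exactly the zeros of $F$. Thus (17) is (4). If there were only $n$ such zeros, $M$ would have $n$ poles and $n$ zeros. This is impossible for a nonzero rational function vanishing at infinity. Theorem 1 is proved.

*Step 4: the series.* By (18), the map

$$\sum_i\frac{b_i}{q_i+\lambda}\longmapsto\sum_ib_is_{q_i}(a)$$

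is a well-defined bounded linear functional on a subspace of $L^2(\rho)$. With $x=\theta-a$, the Riesz theorem provides real numbers $c_k(x)$ such that

$$s_q(a)=\sum_k\frac{c_k(x)}{q+\lambda_k},\qquad\sum_k\frac{c_k(x)^2}{\rho_k}\le K(a). \tag{20}$$

The first series converges absolutely by Cauchy–Schwarz. Laplace inversion and right continuity give

$$\mathbb P_x(T>t)=\sum_kc_k(x)e^{-\lambda_kt},\qquad t>0,$$

again with absolute convergence. In particular, the coefficients are unique.

*Step 5: the coefficients.* As in (19), $qM(q)\to\theta$ when $q\to\infty$. Hence $\sum_k\rho_k=\theta$. With Lemma 3 this proves (7), and the series extends to $t=0$.

Apply Steps 1, 2 and 4 to $H(a,\cdot)-H(a',\cdot)$, where $a'=\theta-x'$. This gives

$$\sum_k\frac{(c_k(x)-c_k(x'))^2}{\rho_k}\le\frac1\theta\int\big(H(a,w)-H(a',w)\big)^2\pi(dw).$$

The integrand is dominated by $H(\theta,w)^2$, and each $H(\cdot,w)$ is continuous on $[0,\theta]$. So every $c_k$ is continuous on $[0,\theta]$.

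By (20), $s_q(a)$ extends meromorphically in $q$. On compact sets avoiding the poles, it is bounded uniformly in $a$. Equation (11) therefore holds for the extension. Taking residues at $q=-\lambda_k$ shows that $c_k(\theta-a)/\rho_k$ solves (5). That equation has a unique locally bounded solution, because its convolution kernel is locally integrable. Theorem 2 follows. ∎

### 6.5 Proof of Theorem 4

*1 ⇒ 2.* By (5), $v_k(0)=1/\theta$. Inserting (6) with $x=\theta$ into (12) gives the stated series, whose coefficients are positive.

*2 ⇒ 3.* A Stieltjes function is a function $c+\int_{[0,\infty)}(q+\lambda)^{-1}\omega(d\lambda)$, with $c\ge0$ and $\omega$ a positive measure. We use two standard facts.

- If $f\ne0$ is Stieltjes, so is $1/(qf(q))$ [21, Chapter 7].
- By Krein's correspondence [12, 13], [21, Chapter 15], every Stieltjes function $R$ with $R(0+)=\infty$ and $R(\infty)=0$ is the resolvent density at $(0,0)$ of a recurrent generalised diffusion on $[0,\infty)$ reflected at $0$. The density is taken with respect to its speed measure $\mathfrak m$.

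Under 2, the function $f(q)=\mathbb E_{\rm eq}[e^{-qT}]$ is Stieltjes. It satisfies $f(0+)=1$ and $f(\infty)\ge\mathbb P(Y>\theta)>0$. So the second fact applies to $R(q)=1/(qf(q))$.

Let $T_0$ be the hitting time of $0$ by the resulting diffusion. Its symmetric resolvent density at $(0,y)$ equals $R(q)\,\mathbb E_y[e^{-qT_0}]$. This density integrates to $1/q$, so

$$\int\mathbb E_y[e^{-qT_0}]\,\mathfrak m(dy)=f(q).$$

Letting $q\downarrow0$ shows that $\mathfrak m$ is a probability measure, and hence the stationary law. This proves 3.

*3 ⇒ 2, for each fixed $\theta$.* A stationary generalised diffusion is reversible. The survival function of its entrance time has the form $\langle1,P^\dagger_t1\rangle$, where $P^\dagger_t$ is the killed semigroup. This is a self-adjoint contraction semigroup, so the spectral theorem gives complete monotonicity.

*4 ⇒ 1.* By the previous implication and (12), $t\mapsto\mathbb P_\theta(T>t)$ is completely monotone for an unbounded set of $\theta$. For these $\theta$, the function $u\mapsto\theta\,\mathbb E_\theta[e^{-\theta uT}]$ is Stieltjes.

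Lemma 2 gives $\mathbb E_\theta[e^{-qT}]=1-qM(q)/\theta$. For $\theta u>1$, it follows that

$$\theta\,\mathbb E_\theta[e^{-\theta uT}]=\frac{\mathbb E[Y(1-Y/\theta)_+^{\theta u-1}]}{\mathbb E[(1-Y/\theta)_+^{\theta u-1}]}.$$

As $\theta\to\infty$, dominated convergence shows that this tends to

$$\frac{\mathbb E[Ye^{-uY}]}{\mathbb E[e^{-uY}]}=\Phi'(u)=\int_0^\infty e^{-uy}\bar\nu(y)\,dy.$$

Finite pointwise limits of Stieltjes functions are Stieltjes [21, Theorem 2.2]. By uniqueness of Laplace transforms, $\bar\nu$ is completely monotone. Since $\bar\nu(\infty)=0$, this is (CM).

The implication 2 ⇒ 4 is immediate. ∎

### 6.6 Proof of Theorem 5

Put

$$U_j=U|_{(0,j]}+\frac{\sigma^2j^2}2\,\delta_j,\qquad\mu_j=\mu-\int_{(1,j]}\frac{U(d\beta)}\beta-\frac{\sigma^2j}2.$$

Let $L^j$ be the compound Poisson process associated with $U_j$, with added drift $\mu_j$. Its exponent is

$$\varphi_j(u)=\mu u+\int_{(0,1]}\frac u{u+\beta}\,dU-\int_{(1,j]}\frac{u^2}{\beta(u+\beta)}\,dU-\frac{\sigma^2u^2}2\,\frac j{u+j}.$$

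Thus $\varphi_j\downarrow\varphi$ on $(0,\infty)$, and $\mu_j\to-\infty$.

The process $X^j-\mu_j$ is a driftless shot noise with threshold $\theta-\mu_j$. For large $j$, its reset $x-\mu_j$ is nonnegative. So (17) and (18) hold for it, with $a=\theta-x$. The first bound of Lemma 3 gives

$$K_j(a)\le\int_0^\infty e^{(\theta-2x)u+\varphi_j(u)}\,du.$$

Since $\varphi_j(u)/u\to\mu_j$ as $u\to\infty$, this integral is finite for large $j$. It decreases to the bound stated in the theorem.

By dominated convergence in (3), $F^j_q(\theta)\to F_q(\theta)$ locally uniformly on $\operatorname{Re}q>1$. In particular, $M_j\to M$ on $(1,\infty)$.

We next show that $s^j_q(a)\to s_q(a)$. The Lévy processes $L^j$ converge weakly to $L$ in the Skorokhod space. From

$$X(t)=xe^{-t}+L(t)-\int_0^te^{-(t-s)}L(s)\,ds,$$

we deduce that $\sup_{[0,t]}X^j$ converges in law to $\sup_{[0,t]}X$ for every $t$. It remains to check that the limit has no atom at $\theta$ for almost every $t$.

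Let $T_-$ be the increasing limit of the passage times above $\theta-1/n$. By quasi-left-continuity, $X(T_-)\ge\theta$ on $\{T_-<\infty\}$. Since $L$ has unbounded variation, Rogozin's theorem gives $\limsup_{t\downarrow0}L(t)/t=\infty$ almost surely [20, Theorem 47.1]. The drift in (1) contributes only $O(t)$, so the strong Markov property gives $T=T_-$. Consequently,

$$\mathbb P_x\Big(\sup_{[0,t]}X=\theta\Big)\le\mathbb P_x(T=t),$$

which vanishes for all but countably many $t$.

Step 2 of Section 6.4 now yields (17) and (18) for $X$, with the stated bound in place of $K(a)$. In Step 3, only (19) used that $Y$ is bounded below. We replace it by Hurwitz's theorem: the functions $F^j_q(\theta)$ have no zeros in $\operatorname{Re}q>1$ by Theorem 1, so neither does their nonzero limit. The rest of Step 3 and all of Step 4 apply unchanged. ∎
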